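# Utility Elicitation Beyond the Next Question: An Approximation Scheme for Decision Trees of Bounded Breadth

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that advises a person can ask only a limited number of questions about that person's utilities. Chajewska, Koller, and Parr showed how to find the most valuable single standard gamble question when utilities are independent. We show how to optimize the whole interview, assuming utilities in $[0,1]$ and error-free answers. For every budget $k$, our randomized algorithm asks at most $k$ questions and comes within an additive $\epsilon$ of the best adaptive $k$-question interview. On a decision tree of size $n$ it takes time $F\cdot n^{O(1)}$, where $F$ does not depend on $k$. The factor $F$ depends only on $\epsilon$ and three parameters: the number of product distributions mixed in the prior, the number of outcomes shared between branches of a chance node, and the *breadth* of the tree, a local count of actions that can stay bounded at any depth. We also show that myopic elicitation can lose a constant amount on such problems, and that the dependence on shared outcomes cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

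## Introduction

Good advice depends on the preferences of the person who receives it, and learning those preferences takes time. When there are many outcomes, most of the questions we might ask must go unasked. The adviser therefore has a planning problem of its own: how to spend a limited number of questions.

Chajewska, Koller, and Parr (2000) gave this problem a Bayesian form. They place a prior on the utility function and repeatedly ask the question with the highest value of information. Their main result is that, for independent utilities, the best question about an outcome lies in a set of candidates whose size is linear in the decision tree. The result concerns one question at a time, and they set aside as intractable the *full* value of information, which accounts for later questions. They treat mixture priors through a Gaussian approximation without an error bound.

Looking one question ahead can be costly. An action may be attractive only because it leads to many later choices, each of which could be tailored to the user. No short sequence of questions then changes the recommendation, although a long one would improve it considerably. Exhaustive search finds the long sequence, but takes time exponential in its length.

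In this paper we give an approximation scheme for the full problem, for any number of questions and for mixtures of product priors. The budget is never exceeded, the error is additive, and the comparison is with all adaptive interviews and all real split points. The running time is polynomial when the error, the breadth of the tree, the number of shared outcomes, and the number of mixture components are fixed. To our knowledge, this is the first such scheme for utility elicitation in sequential decision problems.

The main idea is that an important decision can be made before the unimportant utilities below it are discussed. We make this precise by a coupling argument. It lets us divide the tree into blocks, each with few outcomes worth asking about, and plan the interview for each block exactly.

## Decision models

A decision tree has decision nodes, chance nodes, and leaves. Each leaf carries an outcome or a known utility in $[0,1]$. Let $n$ be the total number of nodes and outcomes.

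The *weight* $w(v)>0$ of a node is the product of the chance probabilities on the path to it. We keep these weights when we consider the subtree $T_v$ rooted at $v$. A strategy $\pi$ chooses one child at each decision node it reaches, and reaches all children of each chance node it reaches. Its expected utility $\mathrm{EU}_\pi(u)$ is the weighted sum of the utilities of the leaves it reaches. Write $p_\pi(o)$ for the coefficient of $u_o$ in this sum.

An *action* is an edge out of a decision node, and has the weight of that node. The **breadth** is the least $B\ge2$ such that every subtree $T_v$ contains at most $B$ actions of weight greater than $w(v)/2$.

At most one child of a chance node retains more than half its weight. Hence, if each decision has at most $\Delta\ge2$ actions, we have two useful bounds, both valid for any number of chance branches.

- If there are at most $D$ decisions on each path, then $B\le2\Delta^D$.
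- If successive decisions are always separated by a chance edge of probability at most $1-\gamma$, then $B\le2\Delta^{1+1/\gamma}$, at any depth.

An outcome is **shared** if it occurs below two different children of some chance node. Let $t$ be the number of shared outcomes. An unshared outcome may occur under many different actions, but each strategy reaches at most one of its leaves.

We will often cut a tree at a weight $x$. The *$x$-pieces* are the subtrees rooted at the topmost nodes that are leaves or have weight at most $x$. The *$x$-prefix* of a strategy consists of its choices at the reached decision nodes of weight greater than $x$. A prefix determines which pieces are reached, and their weights sum to the weight of the root. Put $b=\log_2(B+1)$.

**Proposition 1:** *Consider a subtree whose root has weight $w$, and let $x>0$.*

*(a) The decision nodes of weight in $(x,2x]$ reached by any one strategy have at most $Bw/x$ actions, of total weight at most $Bw$.*

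*(b) There are at most $\exp(2Bw/x)$ different $x$-prefixes.*

*(c) At most $(w/x)(2w/x)^b$ leaves have weight greater than $x$.*

**Proof:** (a) The topmost of these nodes root disjoint subtrees reached by one strategy. Their total weight is thus at most $w$, and there are at most $w/x$ of them. Each has at most $B$ of the actions in question in its subtree, none heavier than itself.

(b) Apply (a) at $x,2x,4x,\ldots$. The decision nodes of a prefix have at most $2Bw/x$ actions in total. Choosing actions uniformly at random therefore produces any given prefix with probability at least $\exp(-2Bw/x)$.

(c) We may assume $x<w$. Let $W_i$ be the total weight of the $2^{-i}w$-pieces, so $W_0=w$. We pass from $i$ to $i+1$ by replacing nodes with their children. At a chance node this preserves the total. Within a piece rooted at $v$, the decision nodes replaced have weight above $w(v)/2$, so together they add at most $Bw(v)$. Hence $W_i\le(B+1)^iw$. For $i=\lceil\log_2(w/x)\rceil$, every leaf heavier than $x$ is a piece, and $W_i\le(2w/x)^bw$. ∎

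## Utilities

### Uncertainty over utilities

The user has a hidden class $Z\in\{1,\ldots,c\}$ with known distribution. Given $Z$, the utilities $U_o\in[0,1]$ are independent. This includes mixtures of truncated Gaussians with diagonal covariance, and empirical priors on $c$ utility functions. The classes need not be well separated.

We count an arithmetic operation or a random draw as one step. We do the same for obtaining the probability or conditional mean of an interval of $U_o$ within a class, and for obtaining a quantile of the marginal distribution of $U_o$.

### Interviews

A standard gamble question asks whether $U_o\ge s$, or whether $U_o>s$, and is answered correctly. An *interview* chooses questions adaptively, possibly at random, and then recommends a strategy $\pi$. Its *value* is $\mathbb E[\mathrm{EU}_\pi(U)]$.

Let $\mathrm{OPT}_k$ be the supremum of the values of interviews that never ask more than $k$ questions. The full value of information is $\mathrm{OPT}_k-\mathrm{OPT}_0$, and the myopic problem is the case $k=1$. The expected utility loss of an interview is $\mathbb E\max_\pi\mathrm{EU}_\pi(U)$ minus its value. An additive guarantee on value is therefore also one on loss.

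We use the following fact throughout. Under an independent prior, the utilities remain independent given an interview's answers and random choices. Each has its prior distribution restricted by the answers about it.

## The algorithm

**Theorem:** *Consider a decision tree with breadth $B$ and $t$ shared outcomes, and a prior that is a mixture of $c$ product distributions on utilities in $[0,1]$. For every $k$ and $\epsilon>0$, a randomized algorithm conducts an interview that never asks more than $k$ questions and has value at least*
$$\mathrm{OPT}_k-\epsilon .$$
*Its total running time is $F(B,t,c,\epsilon)\,n^{O(1)}$ for a computable function $F$, with an absolute constant in the exponent. For fixed $B$ and $c=1$, one can take $F=2^{\mathrm{poly}(t,1/\epsilon)}$.*

We prove the theorem with error $20\epsilon$, assuming that $G=1/\epsilon$ is an integer and $G\ge10$. Rescaling $\epsilon$ gives the statement.

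If $k$ is below a constant $K$ defined later, the algorithm reduces the possible questions to a bounded list and searches it. Otherwise it has four phases.

1. It learns approximately the utilities of the shared outcomes and of the heaviest leaves.
2. For each class, it computes a nearly optimal plan for the remaining questions.
3. It tries each plan on the user, in a few random pieces of the tree.
4. It carries out the best plan among those that appear to fit the budget.

## Choosing the questions

We begin with independent utilities, first charging a price for each question and then imposing a budget. Correlated outcomes come afterwards.

### Discretizing the problem

Let $\hat U_o=\epsilon\lfloor U_o/\epsilon\rfloor$. This rounded utility can be learned with at most $G$ questions. Rounding costs little, however long the interview is.

**Proposition 2:** *Under an independent prior, any interview with at most $k$ questions can be replaced by one with at most $k$ questions, all of the form $U_o\ge i\epsilon$. The value of the new interview, measured with $\hat U$, is at most $\epsilon$ below the original value.*

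**Proof:** For each $o$ and $i$, draw $\xi_{o,i}$ independently from the distribution of $U_o$ given $\hat U_o=i\epsilon$. If this event has probability zero, use $i\epsilon$. Put $U'_o=\xi_{o,i}$ when $\hat U_o=i\epsilon$. Then $U'$ is distributed as $U$, and $U'_o\le\hat U_o+\epsilon$. Since $\xi_{o,i}$ increases with $i$, any question about $U'_o$ can be answered with at most one question of the permitted form. Run the original interview on $U'$. ∎

Questions about an unlikely outcome are worth correspondingly little.

**Proposition 3:** *Let the prior be independent, and let $L$ be a set of outcomes with $p_\pi(o)\le x$ for all $\pi$ and all $o\in L$. Suppose an interview asks $m$ questions about $L$ in expectation. Its value changes by at most $xm$ if we evaluate the outcomes of $L$ at their prior means. The same bound holds if, instead, we answer the questions about $L$ from an independent sample of the prior.*

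**Proof:** At the end of the interview, an outcome that was never asked about still has its prior mean. Each other outcome of $L$ changes the conditional value by at most $x$. This proves the first claim. The two modifications give the same value, by independence. ∎

Call a problem *simple* if its utilities are independent, they lie in $\{0,\epsilon,\ldots,1\}$, and no outcome is shared. In a simple problem we omit questions whose answers are already implied, so at most $G$ questions concern any one outcome.

### Committing in advance

An optimal interview may postpone an important decision until it has heard many answers. We want to make that decision first and still collect nearly the same value. The following proof adapts the coupling of Marton (1996) to adaptive questions.

**Proposition 4:** *Consider a simple problem with root weight $w$. Let $I$ be a deterministic interview and $E$ an event of positive probability determined by its answers. Suppose $p_\pi(o)\le x$ for every outcome $o$ and every strategy $\pi$ that $I$ recommends on $E$. Then some randomized interview $I'$ recommends only those strategies and has value at least*
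$$\mathbb E[\mathrm{EU}_\pi(U)\mid E]-\sqrt{2Gxw\ln(1/\Pr(E))}.$$
*Its number of questions is stochastically dominated by that of $I$ given $E$.*

**Proof:** Let $P$ be the distribution of the answer sequence of $I$, and let $Q=P(\cdot\mid E)$. The interview $I'$ builds a fictitious answer sequence $y$ and recommends the strategy $\pi(y)$ that $I$ would recommend. Initially every outcome is *live*.

Suppose that after $y_1,\ldots,y_{i-1}$ the next question of $I$ concerns $o_i$. Let $P_i$ and $Q_i$ be the conditional distributions of its answer under $P$ and $Q$.

- If $o_i$ is live, ask the user. All real answers about $o_i$ so far agree with the fictitious ones, so the real answer has distribution $P_i$. Draw $y_i$ with distribution $Q_i$, maximally coupled to the real answer. If the two differ, declare $o_i$ *dead*.
- If $o_i$ is dead, draw $y_i$ from $Q_i$ without asking.

Given the entire past, $y_i$ has distribution $Q_i$. Thus $y$ has distribution $Q$, which proves the claims about recommendations and length. Moreover, later fictitious answers depend on the past only through earlier fictitious answers. So, given all of $y$, the probability of a death at step $i$ is at most
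$$d_i=\bigl(1-P_i(y_i)/Q_i(y_i)\bigr)_+ .$$

At the end, a live outcome has the same conditional mean as it would have after $I$ received the answers $y$. For a dead outcome the two means differ by at most one. Also $\sum_i p_{\pi(y)}(o_i)^2\le G\sum_o p_{\pi(y)}(o)^2\le Gxw$. By Cauchy–Schwarz, the loss is at most
$$\mathbb E_Q\sum_i p_{\pi(y)}(o_i)\,d_i\le\Bigl(Gxw\;\mathbb E_Q\sum_i d_i^2\Bigr)^{1/2}.$$

For $r>0$ we have $(1-r)_+^2\le2(r-1-\ln r)$. Taking $r=P_i(y_i)/Q_i(y_i)$, whose $Q_i$-expectation is at most one, gives $\mathbb E_{Q_i}d_i^2\le2\,\mathrm{KL}(Q_i\|P_i)$. The chain rule now yields
$$\mathbb E_Q\sum_i d_i^2\le2\,\mathrm{KL}(Q\|P)=2\ln(1/\Pr(E)).\qquad∎$$

### Questions with a price

Suppose each question costs $\lambda>0$. The *net value* of an interview is its value minus $\lambda$ times its expected number of questions.

In a simple problem, the pieces reached by one prefix have disjoint sets of outcomes. From the viewpoint of one piece, answers about the others are independent random choices. This gives the following *additivity bound*: an interview that always recommends a given prefix has net value at most the sum of the optimal net values of the pieces that the prefix reaches.

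**Proposition 5:** *There is a constant $\Gamma=\Gamma(B,\epsilon)\ge1$ such that every simple problem with root weight $w$ has, for every $\lambda>0$, an interview $\Pi_\lambda$ whose net value is within $4\epsilon w$ of optimal. Whatever the answers, it asks at most $\Gamma w/\lambda$ questions. For fixed $B$, the constant $\Gamma$ is polynomial in $1/\epsilon$, and $\Pi_\lambda$ runs in time $2^{\mathrm{poly}(1/\epsilon)}n^{O(1)}$.*

**Proof:** Define
$$\beta_i=\frac{\epsilon^2}{8B^2(i+1)^4},\qquad R=\frac{4B}{\epsilon^3},$$
$$C=\epsilon^{-2}\max\Bigl\{(2R)^b,\;B\sum_{i\ge0}2^{-i}(2/\beta_i)^{b+1}\Bigr\},\qquad M=RC.$$
Call the $M\lambda$-pieces *blocks*, and the nodes above them *upper* nodes. An upper decision node $v$ has *level* $i\ge0$ if $2^iM\lambda<w(v)\le2^{i+1}M\lambda$. Its *window* is the set of outcomes with a leaf in $T_v$ of weight greater than $\beta_iw(v)$. The window of a block is the set of outcomes with a leaf in that block of weight greater than $C\lambda$. Let $A_v$ be the union of the windows on the path from the root to $v$, including $v$.

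For a block $j$, let $X_j(u)$ be its optimal net value when the utilities in $A_j$ are known to agree with $u$. Define $X_v(u)$ for upper nodes by taking sums at chance nodes and maxima at decision nodes.

The interview $\Pi_\lambda$ proceeds from the root.

- At an upper chance node, it visits every child.
- At an upper decision node $v$, it learns the utilities in the window. It forms a vector $\tilde U$ that agrees with $U$ on $A_v$ and is freshly sampled from the prior elsewhere. It chooses a child $v'$ that maximizes $X_{v'}(\tilde U)$.
- At a block $j$, it learns the utilities in the window and runs an interview attaining $X_j(U)$.

*Step 1: the optimal net value is at most $\mathbb E X_{\rm root}(U)+\epsilon w$.*

Take an optimal deterministic interview. For an $M\lambda$-prefix $\tau$, let $E_\tau$ be the event that its recommendation has prefix $\tau$. Write $j\in\tau$ if $\tau$ reaches block $j$, and put $A_\tau=\bigcup_{j\in\tau}A_j$.

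An outcome that occurs in a block $j\in\tau$ and belongs to $A_\tau$ already belongs to $A_j$. Otherwise it would also occur below a node reached by $\tau$ whose path separates from that of $j$. The paths would separate at a chance node, and the outcome would be shared.

Condition on the utilities in $A_\tau$, treat them as constants, and let $q_\tau$ be the conditional probability of $E_\tau$. Every remaining outcome has $p_\pi(o)\le C\lambda$ when $\pi$ has prefix $\tau$. By Proposition 4 and the additivity bound, the net value conditional on these utilities and on $E_\tau$ is at most
$$\sum_{j\in\tau}X_j(U)+\sqrt{2GC\lambda w\ln(1/q_\tau)}.$$
The sum is at most $X_{\rm root}(U)$. Concavity of $q\ln(1/q)$ and Proposition 1(b) give
$$\sum_\tau\mathbb E\bigl[q_\tau\ln(1/q_\tau)\bigr]\le\sum_\tau\Pr(E_\tau)\ln\frac1{\Pr(E_\tau)}\le\frac{2Bw}{M\lambda}.$$
By Jensen's inequality, the square root therefore averages to at most $w\sqrt{4GB/R}=\epsilon w$.

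*Step 2: the choices at upper nodes lose at most $\epsilon w$.*

Fix an interview within block $j$ that does not use the known utilities. Its net value is affine in those utilities, with coefficients $\mathbb E\,p_\pi(o)$. The function $X_j$ is a maximum of finitely many such functions.

Now let $v$ be a decision node of level $i$ and $v'$ a child. Blocks reached together have disjoint outcomes. Hence $X_{v'}$ is a maximum of affine functions whose coefficients $a_o\ge0$ satisfy $\sum_oa_o\le w(v)$, with $a_o\le\beta_iw(v)$ for $o\notin A_v$.

We use the Efron–Stein inequality (Boucheron, Lugosi, & Massart 2013, Theorem 3.1): if $U$ has independent coordinates and $U^{(o)}$ is obtained by resampling coordinate $o$, then $\mathrm{Var}\,f(U)\le\sum_o\mathbb E\,(f(U)-f(U^{(o)}))_+^2$. If $a$ is the coefficient vector of a maximizing function at $U$, resampling $U_o$ lowers $X_{v'}$ by at most $a_o$. So, given the utilities in $A_v$, the variance of $X_{v'}(U)$ is at most $\beta_iw(v)^2$.

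Whether $v$ is visited is determined by the utilities in $A_v$ and the samples drawn at its ancestors. Given these, $X_{v'}(U)$ and $X_{v'}(\tilde U)$ are independent and identically distributed. Thus
$$\mathbb E\,|X_{v'}(U)-X_{v'}(\tilde U)|\le\sqrt{2\beta_i}\,w(v)=\frac{\epsilon\,w(v)}{2B(i+1)^2}.$$
The value $X_{v'}(U)$ of the chosen child falls short of $X_v(U)$ by at most the sum of these absolute differences over all children.

Summed over the visited decision nodes, the shortfalls equal $X_{\rm root}(U)-\sum_{j\text{ visited}}X_j(U)$. By Proposition 1(a), their expected sum is at most
$$\sum_{i\ge0}Bw\cdot\frac{\epsilon}{2B(i+1)^2}<\epsilon w.$$
Visiting block $j$ depends on no utility outside $A_j$. Its interview therefore earns $X_j(U)$ in conditional expectation.

*Step 3: the windows cost at most $2\epsilon w$.*

We visit at most $Bw/(2^iM\lambda)$ decision nodes of level $i$. By Proposition 1(c), each window has at most $(2/\beta_i)^{b+1}$ outcomes. At $G$ questions per outcome, the choice of $C\le M$ bounds the total over all levels by $\epsilon w/\lambda$ questions.

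The window of block $j$ has at most $(2R)^bw(j)/(C\lambda)\le\epsilon^2w(j)/\lambda$ outcomes. This also holds if the block is a single leaf heavier than $M\lambda$. The block windows thus take at most another $\epsilon w/\lambda$ questions. Steps 1–3 prove the guarantee on net value.

*Step 4: length and running time.*

By Proposition 3 with $x=\lambda$, an optimal block interview need only ask about outcomes with a leaf in the block heavier than $\lambda$. A block that is a heavy leaf needs no questions beyond its window. Any other block has at most $(2M)^bw(j)/\lambda\le M(2M)^b$ such outcomes. We may therefore take $\Gamma=G(2M)^b+2$. If an answer of prior probability zero occurs, the block interview stops and recommends an arbitrary strategy for the block.

Our knowledge of each of these outcomes is an interval of grid values. Dynamic programming over at most $(G+1)^{2M(2M)^b}$ states computes $X_j(u)$ and an interview attaining it. The value of stopping in a state is found by expectimax at the conditional means. We need $O(n^2)$ such computations. ∎

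### A fixed budget

A price controls only the expected number of questions. To control the actual number, we fix the top of the strategy and work independently in many light subtrees. Define
$$\Gamma'=\Gamma/\epsilon,\qquad S=\lceil2c\Gamma'^2/\epsilon^3\rceil,\qquad\delta=\frac{\epsilon}{2cS\Gamma'},\qquad\delta'=\frac{\epsilon^3\delta}{4B}.$$
The integer $S$ will be a sample size in the next subsection. Call the $\delta$-pieces of the whole tree *regions*.

A *plan* consists of a $\delta$-prefix and a distribution on the prices $\{\epsilon/k,2\epsilon/k,\ldots,1/k,\infty\}$, with probabilities that are multiples of $\epsilon^2$. In each region reached by the prefix, the plan independently draws a price $\lambda$ and runs $\Pi_\lambda$. The interview $\Pi_\infty$ asks nothing and recommends a fixed strategy. There are at most $e^{2B/\delta}(G^2+1)^G$ plans, and a plan asks at most $\Gamma'k\,w(v)$ questions in region $v$.

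The *score* of a run is $\mathrm{EU}_\pi(U)$ if it asks at most $(1-4\epsilon)k$ questions, and zero otherwise.

**Proposition 6:** *Consider a simple problem in which every leaf of weight greater than $\delta'$ has a known utility. For every $k\ge1$, some plan has expected score at least $\mathrm{OPT}_k-13\epsilon$.*

**Proof:** Take an optimal deterministic $k$-question interview, and apply Proposition 4 to each possible $\delta$-prefix of its recommendation. By Jensen's inequality and Proposition 1(b), the average loss is at most $\sqrt{4GB\delta'/\delta}=\epsilon$. So some interview with at most $k$ questions always recommends one prefix $\tau$ and has value $V\ge\mathrm{OPT}_k-\epsilon$.

Let $Y_\lambda$ and $N_\lambda$ be the value and the expected length when $\Pi_\lambda$ is run in every region of $\tau$. For finite $\lambda$, Proposition 5 and the additivity bound give
$$Y_\lambda-\lambda N_\lambda\ge V-\lambda k-4\epsilon .$$
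By linear programming duality, the best value of a mixture of prices with expected length at most $k$ is
$$\min_{\theta\ge0}\max_\lambda\,\bigl(Y_\lambda-\theta N_\lambda+\theta k\bigr).$$
For $\theta\ge1/k$, the price $\infty$ makes the bracket at least $1\ge V$. For smaller $\theta$, a price in $[\theta,\theta+\epsilon/k]$ makes it at least $V-5\epsilon$. Hence some such mixture has value at least $\mathrm{OPT}_k-6\epsilon$.

Multiply the probabilities of its finite prices by $1-5\epsilon$, round them down to multiples of $\epsilon^2$, and give the remainder to $\infty$. This loses at most $5\epsilon+G\epsilon^2=6\epsilon$. Drawing the price separately in each region changes neither expectation. We obtain a plan with value at least $\mathrm{OPT}_k-12\epsilon$ and expected length at most $(1-5\epsilon)k$.

The numbers of questions in different regions are independent. A region heavier than $\delta$ is a leaf of known utility and uses none. The variance of the length is thus at most $\Gamma'^2k^2\delta\le\epsilon^3k^2$. By Chebyshev's inequality, the length exceeds $(1-4\epsilon)k$ with probability at most $\epsilon$. ∎

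### Correlated outcomes

We now return to the problem of the theorem. The budget may be too small to identify the user's class. However, we only need a plan that serves this user about as well as the plan for the right class does, and that can be tested directly. Put
$$K=G^2\max\{t+(2/\delta')^{b+1},\;2cS\}.$$

**Proof of the theorem for $k\ge K$:** We measure our interview with the rounded utilities, which can only understate its value.

*Phase 1.* Learn the rounded utilities $h$ of all shared outcomes and of all outcomes with a leaf heavier than $\delta'$. By Proposition 1(c), this takes at most $\epsilon k$ questions. Replace these outcomes by constants. For each class $z$, we are left with a simple problem that satisfies the hypothesis of Proposition 6. Let $O(z,h)$ be its optimal $k$-question value. Condition any competing interview on $Z$, apply Proposition 2, and then condition on $h$. This shows that
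$$\mathrm{OPT}_k\le\mathbb E\,O(Z,h)+\epsilon .$$

*Phase 2.* For each $z$, simulate every plan on users sampled from that simple problem. Take enough samples that, with probability at least $1-\epsilon$, all expected scores are estimated within $\epsilon$. Keep the plan with the best estimate and call it plan $z$. Its expected score in class $z$ is at least $O(z,h)-16\epsilon$. No real questions are asked.

*Phase 3.* Draw and fix all the random choices of the $c$ selected plans. For the actual user, plan $z$ now has a definite expected utility $Y_z$ and length $N_z$. Both are sums over regions, and each region can be run on its own.

For each plan, repeat the following trial $S$ times. Choose a reached region $v$ with probability $w(v)$ and run the plan there. Its number of questions divided by $w(v)$ is an unbiased estimate of $N_z$, lying in $[0,\Gamma'k]$. Then follow the recommended strategy from $v$ to a random leaf, using the chance probabilities, and learn the rounded utility of that leaf. This is an unbiased estimate of $Y_z$, lying in $[0,1]$.

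Call the averages *accurate* if, for every $z$, they are within $\epsilon k$ of $N_z$ and within $\epsilon$ of $Y_z$. By Chebyshev's inequality, each of these $2c$ conditions fails with probability at most $\Gamma'^2/(S\epsilon^2)\le\epsilon/(2c)$. So for every user the averages are accurate with probability at least $1-\epsilon$. The trials use at most $cS(\Gamma'k\delta+G)\le\epsilon k$ questions.

*Phase 4.* Among the plans with estimated length at most $(1-3\epsilon)k$, run the one with the highest estimated utility. If there is none, or if it tries to exceed $(1-2\epsilon)k$ questions, stop and recommend any strategy. The whole interview thus never exceeds $k$ questions.

Suppose the averages are accurate and $N_Z\le(1-4\epsilon)k$. Then plan $Z$ is eligible. The chosen plan finishes, and its utility is at least $Y_Z-2\epsilon$. If instead $N_Z>(1-4\epsilon)k$, plan $Z$ has score zero. So with accurate averages we always obtain at least the score of plan $Z$ minus $2\epsilon$. Our value is therefore at least
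$$\mathbb E\,O(Z,h)-16\epsilon-3\epsilon\ge\mathrm{OPT}_k-20\epsilon .$$

The numbers of plans, simulations, and trials depend only on $B$, $c$, and $\epsilon$. For fixed $B$, the total time is $2^{\mathrm{poly}(c,1/\epsilon)}n^{O(1)}$. ∎

### Short interviews

With a small budget we cannot afford the trials. An unimportant outcome may then be worth asking about because it reveals the class. Outcomes that reveal it in nearly the same way are interchangeable, so we need to keep only a few of them.

**Proof of the theorem for $k<K$:** The case $k=0$ is ordinary expectimax. Otherwise put $\eta=\epsilon2^{-k}$. It suffices to compete with deterministic interviews, each of which contains fewer than $2^k$ questions over all its branches.

For each outcome, take the quantiles of its marginal distribution at levels $\eta,2\eta,\ldots,1-\eta$. These points and the gaps around them divide $[0,1]$ into ordered *cells*, and each gap has probability at most $\eta$. Add empty cells so that there are exactly $2/\eta$. Every question agrees, except with probability $\eta$, with one that splits between cells. Restricting to such questions therefore loses at most $2^k\eta=\epsilon$.

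Call an outcome *minor* if it is unshared and has no leaf heavier than $\epsilon/k$. At most $t+(2k/\epsilon)^{b+1}$ outcomes are not minor. The *type* of a minor outcome is the table of its cell probabilities in the $c$ classes, rounded down to multiples of $\eta^2/2$. Keep $2^k$ minor outcomes of each type, or all of them if there are fewer.

Given an interview, replace the minor outcomes it asks about by distinct kept outcomes of the same types. Leave the cell indices in its questions and its recommendations unchanged. To compare the two interviews, evaluate every minor outcome at its mean given $Z$. By Proposition 3 within each class, this changes each value by at most $\epsilon$. Now couple the two runs so that $Z$ and the non-minor utilities agree, and each replaced outcome has the same cell index as its substitute except with probability $\eta$. The runs differ with probability at most $\epsilon$. The replacement thus loses at most $3\epsilon$.

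We are left with a list of questions whose length is bounded in terms of $B,t,c,\epsilon$, at a total loss of $4\epsilon$. Backward induction over histories of length at most $k$ finds the best interview from this list. Each final history is evaluated by expectimax at the posterior means.

If $c=1$, Proposition 3 lets us discard all minor outcomes. For fixed $B$, the search then has size $2^{\mathrm{poly}(k,t,1/\epsilon)}$, and $K$ is polynomial in $t$ and $1/\epsilon$. This completes the proof of the theorem. ∎

## Limits

We first show that the myopic rule does not have the guarantee of the theorem, even with considerable lookahead. By *$\ell$-step lookahead* we mean repeatedly asking the first question of an optimal interview whose length is the smaller of $\ell$ and the remaining budget.

**Proposition 7:** *For every $k\ge5$ there is a problem with $B=2$, $t=0$, and $c=1$ on which $\ell$-step lookahead has value below $\mathrm{OPT}_k-1/7$ for all $1\le\ell\le k/5$.*

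**Proof:** The root has two actions. Each leads to $k$ equally likely branches, and each branch offers a choice between a constant and an outcome of its own. Under the first action, the constants are $0.6$ and the utilities are uniform on $\{0.59,0.61\}$. Under the second, the constants are $0.5$ and the utilities are uniform on $\{0,1\}$. Asking about all outcomes of the second action shows that $\mathrm{OPT}_k\ge0.75$.

No $\ell$ answers can raise the value of the second action from $0.5$ to more than $0.6$, and the first is always worth at least $0.6$. Each new outcome asked about under the first action adds $0.005/k$ in expectation. Lookahead therefore spends every question there and achieves $0.605$. ∎

Next we show that the dependence on shared outcomes cannot be removed, even if the budget is enlarged by a constant factor.

**Proposition 8:** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\kappa\ge1$ there is a $B$ such that no randomized polynomial-time algorithm attains $\mathrm{OPT}_k-1/20$ with at most $\kappa k$ questions on all trees of breadth at most $B$. This holds with one decision per path and independent utilities uniform on $\{0,1\}$.*

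**Proof:** We use the hardness of Label Cover (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity). An instance is a biregular bipartite graph with a set of allowed label pairs on each edge. For every $\gamma>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where none satisfies more than a fraction $\gamma$.

We may assume the graph is regular. To arrange this, clone each vertex as many times as there are vertices on the other side, and join all clones of adjacent vertices. Choosing a random clone of each vertex shows that the optimal fraction is unchanged. Take $\gamma=1/(100(200\kappa)^2)$, and let $k$ be the number of vertices.

Create an outcome for each pair of a vertex and a label. At the root, chance selects an edge uniformly. The decision there offers the constant $3/4$ and, for each allowed label pair, an even lottery on its two outcomes. The breadth is at most $|\Sigma|^2+1$.

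If a labeling satisfies every edge, ask about its $k$ outcomes. Each edge then has a lottery known to be worth $1$ with probability $1/4$. So $\mathrm{OPT}_k\ge13/16$.

In the other case, fix any set of at most $\kappa k$ outcomes. Call an edge *covered* if the set contains both outcomes of one of its lotteries. Vertices with more than $200\kappa$ labels in the set touch at most $1/100$ of the edges. Give every other vertex a random one of its labels in the set, if it has any. Each remaining covered edge is satisfied with probability at least $(200\kappa)^{-2}$. The covered fraction is therefore at most $1/100+(200\kappa)^2\gamma=1/50$.

Apply this to the set of outcomes asked about in any run. An uncovered edge has posterior value $3/4$, so every interview has value at most $3/4+1/200$. This is less than $13/16-1/20$ by a constant. Simulating the supposed algorithm on sampled users would distinguish the two cases. ∎

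Giving every leaf its own perfectly correlated copy of its outcome turns these instances into ones with $t=0$. Some restriction on the prior is thus necessary as well.

## Related work

The model and the exact myopic algorithm are due to Chajewska, Koller, and Parr (2000). Boutilier (2002) formulated sequential elicitation as a POMDP and gave approximate methods based on parameterized beliefs and gradient search. Viappiani and Boutilier (2010) characterized myopically optimal choice queries. Tolpin and Shimony (2009) studied the failure of myopic estimates and proposed semi-myopic ones. Benabbou and Perny (2017) interleave elicitation with backward induction, describing utilities by constraints rather than a prior. Krause and Guestrin (2009) give algorithms and hardness results for non-myopic observation selection in graphical models.

The closest approximation schemes concern selection among independent items. Guha, Munagala, and Sarkar (2008) gave an additive scheme for equal probing costs. Fu, Li, and Xu (2018) and Segev and Singla (2021) treat adaptive probing for a maximum. Beyhaghi and Cai (2023) and Fu, Li, and Liu (2023) treat Pandora's problem with optional inspection, and a recent preprint extends this to several selections (arXiv:2612.07825). These schemes allow arbitrarily many items, and most have multiplicative error, so our theorem does not contain them. They do not address nested decisions and chance events.

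Several of our tools are borrowed. The coupling behind Proposition 4 is Marton's. Gupta, Nagarajan, and Singla (2017) separate large from small elements in adaptive probing and control the small ones by concentration. Bounding the gain from a data-dependent choice by its entropy appears in Russo and Zou (2016). Acting on one posterior sample goes back to Thompson (1933).

## Conclusion and extensions

We have shown that a whole elicitation interview, of any length, can be optimized to within any fixed additive error in polynomial time, provided that the breadth, the number of shared outcomes, and the number of mixture components are bounded.

The constants in our analysis are very large, and we make no claim of practical efficiency. For one question and independent utilities, the algorithm of Chajewska, Koller, and Parr is exact and remains preferable. We do not know whether the breadth restriction can be removed when no outcome is shared, or whether the dependence on $1/\epsilon$ can be made polynomial. Noisy answers and questions of unequal cost are also left open.
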